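\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage{natbib}

\newcommand{\weak}{\stackrel{w}{\longrightarrow}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbc}{{\mathbb C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\V}{{\mathcal V}}
\def\E{{\rm E}}
\def\eesd{{\rm EESD}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Free polynomials with real spectrum]{A note on polynomials in free variables with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a=(a_1,\ldots,a_g)$ be freely independent self-adjoint elements whose distributions have infinite compact support and algebraic Cauchy transform, as the Mar\v{c}enko-Pastur and semicircle laws do. It is shown that a polynomial $p(a)$ has real spectrum if and only if there is a non-zero polynomial $s$ with $s(a)\ge0$ and $sp=p^*s$. Consequently, if the limiting spectral distribution of a polynomial in independent GUE matrices lives on the real line, then the expected proportion of its eigenvalues which are exactly real tends to one.
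\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A polynomial in Hermitian matrices may have real eigenvalues without being Hermitian, the product of a Wishart matrix $W_N$ and a Hermitian matrix $Y_N$ being the standard example. \cite{cch} formulate asymptotic free independence through this class of polynomials: if $p(W_N,Y_N)$ has real eigenvalues, then its expected spectral distribution is to converge to the distribution of $p(w,y)$, where $w$ and $y$ are free. This raises a question about the limit itself. For which $p$ does $p(w,y)$ have real spectrum, and is such an element always a self-adjoint one in disguise? The usual disguise of an operator $T$ is a relation $ST=T^*S$ with $0\neq S\ge0$. For general operators, this is neither necessary for a real spectrum, as the Volterra operator shows, nor sufficient; see \cite{dieudonne}.

The earlier work that we know of is of three kinds. The first assumes information about \emph{all} matrix substitutions. \cite{volcic} shows that two polynomials which have the same eigenvalues at every matrix tuple are intertwined by a third, and \cite{garbe:wei} characterize the monomials whose eigenvalues are always non-negative. The second starts from a given $S$, as in the pseudo-Hermitian ensembles of \cite{feinberg:riser}. The third studies spectra in free products. \cite{lehner} and \cite{miyagawa} give criteria for a given point to lie in the spectrum, and \cite{ckmyz} prove that the spectrum of a polynomial in free semicircular elements is the support of the limiting spectral distribution of its GUE model. These results do not describe the polynomials whose spectrum is real.

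This note answers the question when the distributions of the free variables have infinite compact support and algebraic Cauchy transform. By Theorem \ref{t1}, the spectrum of the single operator $p(a)$ is real precisely when $p$ satisfies an identity $sp=p^*s$ in the free algebra, with $s\ne0$ and $s(a)\ge0$. Theorem \ref{t2} treats spectra lying on any smooth arc. Since a polynomial identity holds for matrices of every size, one gets information about exactly real eigenvalues, which weak convergence does not see. This is the content of Theorems \ref{t3} and \ref{t4}.

The proof compares the two boundary values of the resolvent along the spectrum. Where they differ, equality holds in a Cauchy-Schwarz inequality, and this produces both the identity and the positivity. Several tools are borrowed. The expansion of the resolvent in alternating products is that of \cite{lehner}, and its algebraicity is in the spirit of \cite{anderson}. Irreducible pencils, positive maps and intertwiners also appear in \cite{ckmyz}. The equality case is familiar from the theory of finitely correlated states, see \cite{fnw}, and correcting signs by a polynomial is the definitization of \cite{langer}.

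\section{The results}\label{sec:results}
Let $\cP=\bbc\langle x_1,\ldots,x_g\rangle$ be the algebra of polynomials in non-commuting letters, with the involution given by $x_i^*=x_i$. Let $a=(a_1,\ldots,a_g)$ be freely independent self-adjoint elements generating a von Neumann algebra $\A$ with a faithful normal tracial state $\varphi$. The distribution of a self-adjoint $H\in\A$ is denoted by $\cL(H)$, and $\mu_i:=\cL(a_i)$, which is compactly supported.

We call $\mu_i$ \emph{algebraic} if its Cauchy transform $G_i(z)=\int(z-t)^{-1}\mu_i(dt)$ satisfies a non-trivial polynomial equation in $z$ and $G_i(z)$. The Mar\v{c}enko-Pastur, semicircle and arcsine laws are algebraic. So are finite mixtures of their affine images, which are weakly dense among all probability measures on $\bbr$.

A \emph{metric} for $p\in\cP$ is a non-zero $s\in\cP$ such that
\[
s=s^*\,,\qquad sp=p^*s\,,\qquad s(a)\ge0\,.
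\]
The first two conditions are identities in $\cP$. Only the third involves $a$.

\begin{theorem}\label{t1}
If $p$ has a metric, then $p(a)$ has real spectrum. Conversely, if every $\mu_i$ is algebraic and has infinite support, and $p(a)$ has real spectrum, then $p$ has a metric.
\end{theorem}

\begin{remark}
If $a_1\ge0$, then $x_2x_1x_2$ is a metric for $x_1x_2$, and $x_1^2+x_1$ is a metric for $x_1+x_2(x_1^2+x_1)$. The positivity may be due to freeness. For standard semicircular elements, $x_1+x_2+3$ is a metric for $x_1(x_1+x_2+3)$, because $\|a_1+a_2\|=2\sqrt2$.
\end{remark}

\begin{remark}
The converse fails for finite supports. Write $\iota=\sqrt{-1}$. If $a_1$ is a projection and $p=\iota x_1(1-x_1)$, then $p(a)=0$. However, a polynomial with a metric is real valued on $\bbr^g$, as the proof of Theorem \ref{t1} shows. We do not know whether algebraicity can be dropped.
\end{remark}

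The converse is deduced from the following rigidity statement. A \emph{smooth arc} is the image of $[0,1]$ under an injective $C^1$ map into $\bbc$ whose derivative does not vanish.

\begin{theorem}\label{t2}
Assume that every $\mu_i$ is algebraic and has infinite support. If $p$ is non-constant and the spectrum of $p(a)$ is contained in a smooth arc $\Sigma$, then $p=f(q)$, where $q\in\cP$ has a metric, and $f$ is a polynomial in one variable which maps infinitely many real numbers into $\Sigma$.
\end{theorem}

We turn to random matrices. For an $N\times N$ random matrix $Z$, let $\eesd(Z)$ be the expectation of its empirical eigenvalue distribution, viewed as a measure on $\bbc$. Let $X_N$ be a $g$-tuple of $N\times N$ random Hermitian matrices satisfying
\begin{equation}\label{eq:weakfree}
\eesd\bigl(r(X_N)\bigr)\weak\cL\bigl(r(a)\bigr)\quad\text{for every }r=r^*\in\cP\,.
\end{equation}

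\begin{theorem}\label{t3}
Assume \eqref{eq:weakfree}, that no $\mu_i$ has an atom, and that a non-constant $p$ has a metric $s$. Then there is a self-adjoint $H\in\A$ with
\[
s(a)^{1/2}p(a)=Hs(a)^{1/2}\,,\qquad\varphi(H^k)=\varphi\bigl(p(a)^k\bigr),\,k\ge1\,.
\]
As $N\to\infty$, the expected number of non-real eigenvalues of $p(X_N)$ is $o(N)$, and $\eesd(p(X_N))\weak\cL(H)$.
\end{theorem}

\begin{remark}
Let $W_N$ be a complex Wishart matrix whose ratio of dimension to sample size tends to $\lambda\in(0,1]$. Let $Y_N$ be an independent Hermitian matrix whose empirical spectral distribution tends weakly in probability to a compactly supported, atomless, algebraic law. Then \eqref{eq:weakfree} holds for $(W_N,Y_N)$, by Theorem 2.2 of \cite{cch} for self-adjoint polynomials. Thus Theorem \ref{t3} applies as soon as the limit $p(w,y)$ has real spectrum. Nothing is assumed about the eigenvalues of $p(W_N,Y_N)$ or the moments of $Y_N$.
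\end{remark}

\begin{theorem}\label{t4}
Let $X_N$ consist of independent normalized GUE matrices, and let the $a_i$ be standard semicircular. For $p\in\cP$, the following are equivalent.
\begin{enumerate}[(i)]
\item The expected number of non-real eigenvalues of $p(X_N)$ is $o(N)$.
\item The limiting spectral distribution of $p(X_N)$ is supported on $\bbr$.
\item The polynomial $p$ has a metric.
\end{enumerate}
\end{theorem}

\section{Some facts}\label{sec:facts}
This section collects the known results that will be used. A non-constant $q\in\cP$ is \emph{composite} if $q=f(r)$ for some $r\in\cP$ and some one-variable polynomial $f$ of degree at least two. The three parts of the first fact can be found, respectively, in \cite{cohn}, \cite{volcic} and Corollary 2.11 of \cite{bresar:volcic}.

\begin{fact}\label{f1}
\begin{enumerate}[(a)]
\item Every left ideal of $\cP$ is a free left $\cP$-module.
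\item If $q$ is non-constant and not composite, then for all but finitely many $z\in\bbc$, $z-q$ is not a product of two non-constant polynomials.
\item If $r\in\cP$ is non-zero, then for all large $n$, there is a tuple $X$ of complex $n\times n$ matrices with $r(X)$ invertible.
\end{enumerate}
\end{fact}

A tuple of $m\times m$ matrices is \emph{irreducible} if it has no common invariant subspace other than $0$ and $\bbc^m$. Similarity of tuples is simultaneous similarity, and adjoints of tuples are taken termwise. The next fact is the classical theory of Burnside and Schur.

\begin{fact}\label{f2}
An irreducible tuple generates $\bbc^{m\times m}$ as a unital algebra, and commutes only with scalars. The direct sum of two irreducible tuples of size $m$ which are not similar generates $\bbc^{m\times m}\oplus\bbc^{m\times m}$.
\end{fact}

The following is the Perron-Frobenius theorem of \cite{ehk}.

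\begin{fact}\label{f3}
For a finite tuple $C=(C_k)$ of square matrices, let $\rho(C)$ be the spectral radius of the map $\Psi_C(Y)=\sum_kC_k^*YC_k$. Then
\[
\rho(C)=\lim_{n\to\infty}\bigl(\Tr[\Psi_C^n(1)]\bigr)^{1/n}\,,
\]
and $\rho(C)$ is an eigenvalue with a non-negative definite eigenvector. If $C$ is irreducible, then this eigenvalue is algebraically simple, and the eigenvector is positive definite.
\end{fact}

The next fact is standard. Its last claim follows from the preceding ones by Stieltjes inversion.

\begin{fact}\label{f4}
Holomorphic algebraic functions are closed under algebraic operations, composition and the implicit function theorem. The branches of a non-zero algebraic function of one variable are holomorphic and non-zero outside a finite set, and have Puiseux expansions at the points of that set. An algebraic measure has a positive continuous density near all but finitely many points of its support.
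\end{fact}

Part (a) below is a case of Theorem 1.1 of \cite{acsy}, part (b) is due to \cite{ss}, and part (c) to \cite{lax}.

\begin{fact}\label{f5}
\begin{enumerate}[(a)]
\item Let $a'$ be any self-adjoint tuple in a tracial von Neumann algebra with $\cL(a_i')=\mu_i$ for all $i$. If $r\in\cP$ and $r(a')$ is injective, then so is $r(a)$.
\item If no $\mu_i$ has an atom, then $r(a)$ is injective for every non-zero $r\in\cP$.
\item If $S$ and $T$ are bounded operators, $S\ge0$ is injective and $ST=T^*S$, then $\|S^{1/2}Tv\|\le\|T\|\,\|S^{1/2}v\|$ for all $v$.
\end{enumerate}
\end{fact}

The last fact combines Theorems 1.1 and 1.3 of \cite{ckmyz}. It is needed only for Theorem \ref{t4}.

\begin{fact}\label{f6}
In the setting of Theorem \ref{t4}, the empirical eigenvalue distribution of $p(X_N)$ converges weakly, a.s., to a deterministic measure whose support is the spectrum of $p(a)$.
\end{fact}

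\section{Proofs}\label{sec:proofs}
We begin with five lemmas. In them, $g\ge2$, and every $\mu_i$ is algebraic, with infinite support and mean zero. The first one replaces a polynomial by a linear pencil. Its part (b) is a form of a result of \cite{hkv}; a proof is included for the particular pencil used here.

\begin{lemma}\label{l1}
Let $\varepsilon>0$, and let $q$ be a non-composite polynomial of degree $d$, with $q(0)=0$, in which every letter occurs. There exist a column $\gamma$ of $m$ linearly independent polynomials of degree less than $d$, a row $\ell_0$ with $\ell_0\gamma=1$, a non-zero column $c\in\bbc^m$, rows $b_i$, and matrices $A_i$ of norm less than $\varepsilon$, such that
\[
B_i(z):=A_i+z^{-1}cb_i\,,\qquad L_z:=1-\sum_iB_i(z)x_i\,,\qquad z\ne0\,,
\]
have the following properties.
\begin{enumerate}[(a)]
\item $L_z\gamma=z^{-1}c(z-q)$. Moreover, $L_z(a)$ is invertible if $z-q(a)$ is, and $\det L_z(X)=\det(1-q(X)/z)$ for every matrix tuple $X$.
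\item For $z$ outside a finite set $F_0\ni0$, the tuple $B(z)$ is irreducible and no $B_i(z)$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\partial_i$ on formal power series by $u=u(0)+\sum_ix_i\partial_iu$. The span $V$ of all $\partial_{i_1}\cdots\partial_{i_k}q$, $k\ge1$, contains $1$. Let $\gamma$ be a basis of $V$, and define $c=\gamma(0)$, $\partial_i\gamma=A_i\gamma$ and $\partial_iq=b_i\gamma$. Since $\partial_i$ lowers degrees, the basis can be chosen so that the $A_i$ are strictly triangular, and then rescaled so that they are small. The matrix $L_\infty=1-\sum A_ix_i$ has a polynomial inverse, and $L_\infty\gamma=c$. With $r=(\sum b_ix_i)L_\infty^{-1}$, we have
\[
L_z=(1-z^{-1}cr)L_\infty\,,\qquad rc=q\,,
\]
which gives (a).

As $x_i$ occurs in $q$, $A_i$ and $b_i$ are not both zero, so $B_i(z)=0$ for at most one $z$. By Fact \ref{f1}(b), it remains to prove irreducibility when $q_0:=1-q/z$ is not a product of two non-constant polynomials. Let $\mathcal U\neq0$ be a space of rows, invariant under right multiplication by $B(z)$, and let the rows of a matrix $Q$ be a basis of it. Then $QL_z=L'Q$ for a pencil $L'$ with constant term $1$, and $u:=Q\gamma\ne0$ satisfies
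\[
L'u=Qc\,q_0\,.
\]
Since $L'$ is invertible as a power series, $Qc\neq0$. Hence $q_0$ lies in the left ideal generated by the entries of $u$. Let the column $v$ be a basis of this ideal, by Fact \ref{f1}(a), and write $u=Yv$, $v=Y'u$ and $q_0=yv$, with polynomial matrices $Y,Y',y$. Then $Y'Y=1$ and $L'Y=Qc\,y$. So $Y(0)$ is injective and has rank at most one, that is, $v$ is a single polynomial. It is a right factor of $q_0$ of degree less than $d$, and hence a constant. We may thus assume that $Y'u=1$.

By (a), $\gamma q_0^{-1}=L_z^{-1}c$ as power series. Therefore $\partial_i(\ell\gamma q_0^{-1})=\ell B_i(z)\gamma q_0^{-1}$ for every row $\ell$, and $\mathcal U\gamma q_0^{-1}$ is stable under the $\partial_i$. Now $\ell\gamma q_0^{-1}=(\ell\gamma Y')uq_0^{-1}$ is a combination of elements of this space, with polynomial coefficients on the left. Applying sufficiently many $\partial_i$'s brings it into the space. That is,
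\[
\ell B_{i_1}(z)\cdots B_{i_k}(z)\in\mathcal U
\]
for all $\ell$ and all large $k$. Finally, $\ell_0B_i(z)=b_i/z$. So the span of the rows of the $B_i(z)$ contains all $b_i$ and all rows of the $A_i$, and by the definition of $V$, it contains every row. Iterating this $k$ times shows that $\mathcal U$ contains every row.
\end{proof}

\begin{lemma}\label{l2}
The points $z\notin F_0$ for which $B(z)$ is similar to $B(z)^*$ lie on one line through the origin. If infinitely many of them are real, then there is a matrix polynomial $J(z)$ with Hermitian coefficients such that, for all but finitely many real $t$, $J(t)$ is invertible and
\begin{equation}\label{eq:J}
J(t)B_i(t)=B_i(t)^*J(t),\quad1\le i\le g\,.
\end{equation}
\end{lemma}

\begin{proof}
For such $z$, Lemma \ref{l1}(a) gives $\det(1-q(X)/z)=\det(1-q^*(X)/\bar z)$ for all complex tuples $X$. Let $\hat q$ be the homogeneous part of $q$ of top degree. For large $n$, fix $X$ of size $n$ with $\hat q(X)$ invertible. Scaling $X$ and comparing leading terms yields
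\[
(\bar z/z)^n=\det\hat q^*(X)\big/\det\hat q(X)\,.
\]
Using this for $n$ and $n+1$ shows that $\bar z/z$ does not depend on $z$.

The linear equations \eqref{eq:J} have coefficients rational in $t$. If they have a non-zero solution for infinitely many real $t$, then they have a non-zero polynomial solution $J$. Its adjoint is a solution too, so one of $J+J^*$ and $\iota(J-J^*)$ is a non-zero Hermitian solution. The kernel of a solution at $t$ is invariant under $B(t)$, and hence trivial for all but finitely many $t$.
\end{proof}

Call $(i_1,\ldots,i_k)$ \emph{alternating} if consecutive indices differ, and \emph{cyclically alternating} if, in addition, $i_k\neq i_1$. By freeness,
\[
\cH:=L^2(\A,\varphi)=\bbc1\oplus\bigoplus\cH_{i_1}\otimes\cdots\otimes\cH_{i_k}\,,\qquad\cH_i:=L^2(\mu_i)\ominus\bbc1\,,
\]
where the sum is over alternating sequences. The alternating products of orthogonal polynomials form a basis of $\cP$, and their values at $a$ are non-zero and orthogonal. Hence $r\mapsto r(a)$ is injective. Let $P_n$ be the projection onto the summands of length at most $n$, and $\Pi_{n,i}$ the projection onto those of length $n$ which do not begin with $\cH_i$. Let $\E_i$ be the conditional expectation onto the algebra of $a_i$. Both $\varphi$ and $\E_i$ are applied to matrices entrywise.

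\begin{lemma}\label{l3}
There exists $\varepsilon_0>0$ for which the following holds. Let $L=1-\sum B_ia_i$, where the $B_i$ are square matrices of norm less than $\varepsilon_0$; such a pencil will be called small. Put
\begin{equation}\label{eq:def}
M=\varphi(L^{-1}),\quad\beta_i=MB_i,\quad\alpha_i=\beta_i\varphi(a_iL^{-1})M^{-1},\quad\sigma_i=M^{-1}\alpha_i\,.
\end{equation}
Then
\begin{equation}\label{eq:id}
M=1+\sum_i\alpha_i\,,\quad\alpha_i\beta_i=\beta_i\alpha_i\,,\quad(1+\alpha_i-\beta_ia_i)\E_i(L^{-1})=M\,.
\end{equation}
With
\begin{equation}\label{eq:U}
U_i(t):=(1+\alpha_i-t\beta_i)^{-1}\,,\qquad C_i(t):=U_i(t)-1\,,
\end{equation}
the component of $L^{-1}$ in $\cH_{i_1}\otimes\cdots\otimes\cH_{i_k}$ is
\begin{equation}\label{eq:comp}
C_{i_1}(t_1)\cdots C_{i_k}(t_k)M\,,
\end{equation}
and for $n\ge0$,
\begin{equation}\label{eq:schur}
\Lambda_nP_nL^{-1}P_n=P_n\,,\quad\text{where }\Lambda_n:=P_nLP_n-\sum_i\sigma_i\otimes\Pi_{n,i}\,.
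\end{equation}
Furthermore, $M$ is an algebraic function of $B$. For a second small pencil $L'$ and a fixed matrix $Y$, $\varphi(L^{-1}YL'^{-1})$ is an algebraic function of the coefficients of $L$ and $L'$.
\end{lemma}

\begin{proof}
We define the quantities differently, and then recover \eqref{eq:def}. Let $R_i$ be the $R$-transform of $\mu_i$, so that $\int(1+\zeta R_i(\zeta)-t\zeta)^{-1}\mu_i(dt)=1$ for small $\zeta$. Let $M$ be the solution near $1$ of
\[
M=1+\sum_iMB_iR_i(MB_i)\,,
\]
and put $\beta_i=MB_i$, $\alpha_i=\beta_iR_i(\beta_i)$ and $\sigma_i=M^{-1}\alpha_i$. The germ $R_i$ is algebraic, and by Lagrange interpolation, so is the matrix function $\beta\mapsto R_i(\beta)$. By Fact \ref{f4}, $M$ is algebraic in $B$. Functional calculus gives $\int U_i\,d\mu_i=1$, and hence
\begin{equation}\label{eq:mean}
(\alpha_i-t\beta_i)U_i(t)=-C_i(t)\,,\qquad\beta_i\int tU_i(t)\,\mu_i(dt)=\alpha_i\,.
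\end{equation}

For $\psi\in\bbc^m\otimes P_n\cH$, where $m$ is the size of $B$, consider the norm convergent sum over alternating sequences
\[
\tilde\psi:=\psi+\sum C_{i_1}(a_{i_1})\cdots C_{i_k}(a_{i_k})\Pi_{n,i_k}\psi\,.
\]
Let $\eta$ be a component of $\tilde\psi$ of length at least $n$ which does not begin with $\cH_j$. It is accompanied in $\tilde\psi$ by $C_j(a_j)\eta$. The two corresponding summands of $\cH$ span a reducing subspace for $a_j$, and by \eqref{eq:mean}, $\alpha_j-\beta_ja_j$ maps $\eta+C_j(a_j)\eta$ to $-C_j(a_j)\eta$. Now
\[
ML=1+\sum_j(\alpha_j-\beta_ja_j)\,.
\]
In a component of $ML\tilde\psi$ of length more than $n$ which begins with $\cH_i$, the term $j=i$ thus cancels the term $1$, and the other terms contribute nothing. The components of length at most $n$ are computed from the second identity in \eqref{eq:mean} and $\varphi(a_i)=0$. The outcome is $L\tilde\psi=\Lambda_n\psi$. Since $\Lambda_n$ is close to $P_n$, \eqref{eq:schur} follows. For $n=0$, we have $\Lambda_0=1-\sum\sigma_i=M^{-1}$. This gives \eqref{eq:comp}, and with it \eqref{eq:def} and \eqref{eq:id}.

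The last claim holds because, for small $Y$, $L^{-1}Y(L'^{-1}-1)$ is a corner of the inverse of the small pencil
\[
\begin{pmatrix}L&Y(L'-1)\\0&L'\end{pmatrix}\,.\qedhere
\]
\end{proof}

We now isolate the properties which will survive on the spectrum. A \emph{system} is an irreducible tuple $\xi=(\alpha_i,\beta_i:1\le i\le g)$ of $m\times m$ matrices such that, for each $i$, $\beta_i$ is non-zero and commutes with $\alpha_i$, the inverse in \eqref{eq:U} exists for all $t\in\supp\mu_i$, and $\int U_i\,d\mu_i=1$. Then \eqref{eq:mean} holds, and $\xi^*$ is a system too. We say that $\xi$ is a system \emph{over} $B$ if $M:=1+\sum\alpha_i$ is invertible and $\beta_i=MB_i$. In that case, the matrices $\sigma_i:=M^{-1}\alpha_i$ determine $\xi$, because $M^{-1}=1-\sum\sigma_i$.

Expand $C_i$ in a finite orthonormal family of real functions in $\cH_i$, with matrix coefficients $C_{i,k}$. With $e_{ij}$ denoting the $g\times g$ matrix units, let
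\[
\widehat C:=\bigl(C_{i,k}\otimes e_{ij}:i\neq j,\ k\ge1\bigr)\,,\qquad\rho(\xi):=\rho(\widehat C)\,.
\]
The map $\Psi_{\widehat C}$ does not depend on the orthonormal families. We have
\begin{equation}\label{eq:rho}
\Tr[\Psi_{\widehat C}^k(1)]=(g-1)\sum\int\|C_{i_1}(t_1)\cdots C_{i_k}(t_k)\|_{\rm HS}^2\prod_l\mu_{i_l}(dt_l)\,,
\end{equation}
the sum being over alternating sequences of length $k$. In particular, $\rho(\xi^*)=\rho(\xi)$. The trace of the linear map $Y\mapsto Z^*YZ$ is $|\Tr Z|^2$. Computing the trace of the map $\Psi_{\widehat C}^k$ in this way shows that if $\rho(\xi)\le1$, then for every cyclically alternating sequence,
\begin{equation}\label{eq:trbound}
\int\bigl|\Tr[C_{i_1}(t_1)\cdots C_{i_k}(t_k)]\bigr|^2\prod_l\mu_{i_l}(dt_l)\le(mg)^2\,.
\end{equation}
Let $\K_i$ be the span of the values of the rational function $C_i$. Since $\supp\mu_i$ is infinite, this is also the span of the $C_{i,k}$.

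\begin{lemma}\label{l4}
Let $\xi$ be a system.
\begin{enumerate}[(a)]
\item Each non-empty word in $\alpha_i,\beta_i$ is obtained by applying to the entries of $C_i$ a linear functional which depends only on the word and on $\mu_i$. These words span $\K_i$, and $\K_l\K_j\ne0$ for some $l\neq j$.
\item In a suitable basis, $\widehat C$ is block triangular, with one diagonal block irreducible and the others zero.
\item If $Z$ is the leading Laurent coefficient of $C_i$ at a pole, then for some cyclically alternating $(i,i_2,\ldots,i_k)$, the function $\Tr[ZC_{i_2}(t_2)\cdots C_{i_k}(t_k)]$ is not identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
On rational functions without poles in $\supp\mu_i$, define
\[
(\Delta_\nu r)(t)=\int\tau^\nu\,\frac{r(t)-r(\tau)}{t-\tau}\,\mu_i(d\tau)\,,\quad\nu=0,1\,.
\]
These operators kill constants. Since $U_i(t)-U_i(\tau)=(t-\tau)U_i(t)\beta_iU_i(\tau)$, we have
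\begin{equation}\label{eq:delta}
\Delta_0U_i=U_i\beta_i\,,\qquad\Delta_1U_i=U_i\alpha_i\,.
\end{equation}
A non-empty word in $\Delta_0,\Delta_1$, followed by integration against $\mu_i$, is the required functional. So all non-empty words lie in $\K_i$. They span it by the first identity in \eqref{eq:mean}, since $U_i(t)$ is a polynomial in $\alpha_i,\beta_i$. If $\K_l\K_1=0$ for all $l\ne1$, then $\K_1\bbc^m$ is a non-zero invariant subspace, hence $\bbc^m$, and so $\beta_2=0$. This contradiction completes the proof of (a).

Thus each $\K_i$ is closed under multiplication. By Fact \ref{f2},
\begin{equation}\label{eq:span}
\K_i\,\bbc^{m\times m}\,\K_l\subset\sum\K_{i_1}\cdots\K_{i_k}\,,
\end{equation}
where the sum is over alternating sequences with $i_1=i$ and $i_k=l$. Identify $\bbc^m\otimes\bbc^g$ with $(\bbc^m)^g$, and put
\[
\V_1=\bigoplus_i\K_i\bbc^m\,,\qquad\V_0=\{v\in\V_1:\K_lv_j=0\text{ whenever }l\ne j\}\,.
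\]
The tuple $\widehat C$ maps the whole space into $\V_1$ and kills $\V_0$. By (a), $\V_0\neq\V_1$. If $\K_lv_j\ne0$ for some $l\ne j$, then by \eqref{eq:span}, the invariant subspace generated by $v$ contains $\K_i\bbc^{m\times m}\K_lv_j=\K_i\bbc^m$ in the $i$-th place, for every $i$. So $\widehat C$ is irreducible on $\V_1/\V_0$, which proves (b).

Let $t_0$ be the pole in (c). Comparing leading coefficients in \eqref{eq:delta} and \eqref{eq:U} gives $Z\beta_i=G_i(t_0)Z$ and $Z(1+\alpha_i-t_0\beta_i)=0$. As $Z$ commutes with $\K_i$, it follows that $\K_iZ=Z\K_i\subset\bbc Z$. Suppose that (c) fails. Then \eqref{eq:span} gives $\K_lZ\K_{l'}=0$ for all $l,l'\ne i$. Let $\mathcal W=\sum_{l\ne i}\K_l\bbc^m$. The space $\mathcal W+\K_i\mathcal W$ is non-zero and invariant, so it is $\bbc^m$, and hence $Z\bbc^m=Z\mathcal W$. Therefore, the range of $Z$ is killed by $\K_l$ for $l\neq i$, and is invariant under $\K_i$. It must be $\bbc^m$, which contradicts $\beta_l\ne0$.
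\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l5}
Let $\xi^+\neq\xi^-$ be systems over the same irreducible tuple $B$, with $\rho(\xi^\pm)\le1$. Then $B$ is similar to $B^*$. If $J$ is an invertible Hermitian matrix with $JB_i=B_i^*J$ for all $i$, then
\[
(J\sigma_i^+)^*=J\sigma_i^-\,,
\]
and the matrices $\iota^{-1}J(\sigma_i^--\sigma_i^+)$, $1\le i\le g$, are either all non-negative definite or all non-positive definite.
\end{lemma}

\begin{proof}
Put $D_i=\sigma_i^--\sigma_i^+$; these are not all zero. Since
\[
U_i^\pm(t)M^\pm=\Bigl(1-\sum_{j\ne i}\sigma_j^\pm-tB_i\Bigr)^{-1}\,,
\]
the resolvent identity and integration give
\[
M^--M^+=\int U_i^+Y_iU_i^-\,d\mu_i\;M^-\,,\quad\text{where }Y_i:=M^+\sum_{j\neq i}D_j\,.
\]
The left hand side equals $M^+(\sum_jD_j)M^-$, and $C_i^\pm$ has mean zero. Therefore,
\begin{equation}\label{eq:ward}
M^+D_i=\int C_i^+Y_iC_i^-\,d\mu_i\,.
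\end{equation}
Form the tuples $\widehat C$ of $\xi^-$ and $\widehat C'$ of $(\xi^+)^*$ using the same orthonormal families. By \eqref{eq:ward}, $\sum_jY_j\otimes e_{jj}$ is a non-zero fixed point of the map $Y\mapsto\sum_\kappa(\widehat C'_\kappa)^*Y\widehat C_\kappa$. By Lemma \ref{l4}(b), the same map built from the irreducible diagonal blocks, say $K$ and $K'$, also has the eigenvalue $1$. That is,
\[
Y=\sum_\kappa(K_\kappa')^*YK_\kappa\quad\text{for some }Y\ne0\,.
\]
Using the positive definite eigenvectors of Fact \ref{f3} to change bases, we may assume that $\sum K_\kappa^*K_\kappa\le1$, $\sum(K_\kappa')^*K_\kappa'\le1$ and $\|Y\|=1$. If $\|Yv\|=\|v\|=1$, then
\[
1=\sum_\kappa\langle YK_\kappa v,K_\kappa'Yv\rangle\le\Bigl(\sum_\kappa\|YK_\kappa v\|^2\Bigr)^{1/2}\Bigl(\sum_\kappa\|K_\kappa'Yv\|^2\Bigr)^{1/2}\le1\,.
\]
Equality forces $YK_\kappa v=K_\kappa'Yv$ and $\|YK_\kappa v\|=\|K_\kappa v\|$. So the kernel of $1-Y^*Y$ is invariant under $K$, and is the whole space. Thus $Y$ is an isometry intertwining $K$ and $K'$, and it is onto since $K'$ is irreducible.

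It follows that non-empty words in $\widehat C$ and in $\widehat C'$ have equal traces. Hence, for cyclically alternating sequences,
\[
\Tr[C_{i_1}^-(t_1)\cdots C_{i_k}^-(t_k)]=\Tr[C_{i_1}^+(t_1)^*\cdots C_{i_k}^+(t_k)^*]
\]
almost everywhere, and so identically as rational functions of real variables. By Lemma \ref{l4}(a), every word in $2g$ letters which involves at least two different indices has the same trace at $\xi^-$ as at $(\xi^+)^*$. Such words span an ideal, which does not vanish at $\xi^-$. If $\xi^-$ and $(\xi^+)^*$ were not similar, then by Fact \ref{f2}, the image of this ideal at $\xi^-\oplus(\xi^+)^*$ would contain $1\oplus0$, contradicting the equality of traces. So there is an invertible $Q$ with
\[
Q\alpha_i^-=(\alpha_i^+)^*Q\,,\qquad Q\beta_i^-=(\beta_i^+)^*Q\,.
\]
Then $J_0:=QM^-=(M^+)^*Q$ satisfies $J_0B_i=Q\beta_i^-=B_i^*J_0$. This proves the first claim.

By Fact \ref{f2}, $Q$ can be rescaled so that $J_0=J$. Then
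\[
J\sigma_i^-=Q\alpha_i^-=(\alpha_i^+)^*Q=(\sigma_i^+)^*J\,,
\]
which is the second claim, and shows that $\iota^{-1}JD_i$ is Hermitian. Since $J=Q^*M^+$ and $Q^*C_i^+=(C_i^-)^*Q^*$ on $\supp\mu_i$, multiplying \eqref{eq:ward} by $\iota^{-1}Q^*$ gives
\begin{equation}\label{eq:ward2}
\iota^{-1}JD_i=\int(C_i^-)^*Y_i'C_i^-\,d\mu_i\,,\quad\text{where }Y_i':=\sum_{j\ne i}\iota^{-1}JD_j\,.
\end{equation}
So $\sum_jY_j'\otimes e_{jj}$ is a non-zero Hermitian fixed point of $\Psi_{\widehat C}$, whose spectral radius is therefore $1$. By Lemma \ref{l4}(b) and Fact \ref{f3}, this eigenvalue is simple and has a non-negative definite eigenvector. Thus the $Y_j'$ are semidefinite with a common sign, and \eqref{eq:ward2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Discard the letters which do not occur in $p$, and shift the others by real constants so that $\varphi(a_i)=0$. If one letter remains, take it for $q$, with metric $1$; then $f$ maps its spectrum into $\Sigma$. So let $g\ge2$. Write $p=f(q)$ with $q$ non-composite and $q(0)=0$, and apply Lemma \ref{l1} with $\varepsilon=\varepsilon_0$. From now on, $L_z$ stands for $L_z(a)$, and polynomials inside $\varphi$ are evaluated at $a$.

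The spectrum of $T:=q(a)$ lies in $\Gamma:=f^{-1}(\Sigma)$. This is a finite union of rectifiable arcs, smooth in their interiors, which meet only at endpoints and at positive angles. Since $f$ is proper and open, it maps each component of $\bbc\setminus\Gamma$ onto the connected set $\bbc\setminus\Sigma$. So each component is unbounded, and
\[
\Omega:=\bbc\setminus(\Gamma\cup\{0\})
\]
is connected. Below, $F$ is a finite set containing $F_0$ and the endpoints of the arcs. It will be enlarged finitely many times, and an ``arc'' means a component of $\Gamma\setminus F$.

\smallskip\noindent\emph{Step 1: continuation.}
The function $L_z^{-1}$ is holomorphic on $\Omega$, and $L_z$ is small for large $|z|$. Every monomial is a multiple of an entry of the inverse of a small bidiagonal pencil. So Lemma \ref{l3} shows that for each $u\in\cP$,
\[
\Phi_u(z):=\varphi(uL_z^{-1})
\]
is algebraic on $\Omega$. The quantities in \eqref{eq:def} are therefore meromorphic and algebraic on $\Omega$. Add the zeros of $\det M$ to $F$.

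By analytic continuation, \eqref{eq:id}, \eqref{eq:comp} and \eqref{eq:schur} hold on $\Omega\setminus F$, with $U_i=\E_i(L_z^{-1})M^{-1}$. This function is essentially bounded, so the inverse in \eqref{eq:U} exists on all of $\supp\mu_i$. The unital algebra generated by the $\alpha_i$ and $\beta_i$ contains $M^{-1}$, and hence $B(z)$. We thus get a system $\xi(z)$ over $B(z)$. Since the components \eqref{eq:comp} are square summable, \eqref{eq:rho} gives $\rho(\xi(z))\le1$.

\smallskip\noindent\emph{Step 2: boundary values.}
Orient each arc, and mark limits from its left and right by $+$ and $-$, respectively. By Fact \ref{f4}, after enlarging $F$, the functions $M$, $M^{-1}$, $\alpha_i$ and $\beta_i$ extend holomorphically across each arc from either side. We may assume the same for the poles of $t\mapsto C_i(t)$ and the coefficients of its partial fraction expansion, and that distinct poles stay distinct.

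We claim that, after a further enlargement, no limiting pole of $C_i$ lies in $\supp\mu_i$. Fix an arc, a side, and a pole $t_0(z)$ with leading coefficient $Z(z)$. If $t_0$ is constant, then it is outside the support by Step 1. Otherwise, Fact \ref{f4} lets us assume that $\mu_i$ has a positive continuous density near $t_0(z)$ whenever $z$ is on the arc and $t_0(z)\in\supp\mu_i$. Lemma \ref{l4}(c), applied at one nearby point of $\Omega$, gives a cyclically alternating sequence for which
\[
\Tr[Z(z)C_{i_2}(t_2)\cdots C_{i_k}(t_k)]
\]
is not the zero function of $t_2,\ldots,t_k$. By algebraicity, this remains true at all but finitely many points of the arc. Suppose that $t_0(z)\in\supp\mu_i$ at one of the remaining points. As the supports are infinite, the limit of $\Tr[C_i(t_1)C_{i_2}(t_2)\cdots C_{i_k}(t_k)]$ has a pole at $t_1=t_0(z)$ for a set of $(t_2,\ldots,t_k)$ of positive measure. So it is not square integrable, which contradicts \eqref{eq:trbound} by Fatou's lemma. The claim follows.

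Consequently, $U_i$ converges uniformly on $\supp\mu_i$ as $z$ approaches a point of an arc from one side. The limits $\xi^\pm(z)$ are thus systems over $B(z)$, and $\rho(\xi^\pm(z))\le1$ by continuity. By \eqref{eq:comp}, each component of $L_z^{-1}$, and hence each $\Phi_u$, extends continuously to both sides of every arc. Note that $F$ does not depend on $u$.

\smallskip\noindent\emph{Step 3: growth near $F$.}
The function $\Tr\varphi((L_z^*)^{-1}L_z^{-1})$ is real analytic on $\Omega$. By Lemma \ref{l3}, it satisfies a polynomial equation whose coefficients are polynomials in $z$ and $\bar z$. Let $\pi\neq0$ be the leading coefficient and $k_0$ its degree. The function is $O(1/|\pi(z,\bar z)|)$ on bounded sets. So it is $O(|z-z_0|^{-k_0})$ along all but finitely many rays ending at any given point $z_0$. By the Cauchy-Schwarz inequality, the same holds for each $\Phi_u$.

Near $z_0$, the set $\Omega$ is a punctured disc or a finite union of curvilinear sectors of positive angle. In each of them $\Phi_u$ has a Puiseux expansion, whose order can be read along one ray. Hence $\Phi_u(z)=O(|z-z_0|^{-k_0})$ as $z\to z_0$ in $\Omega$, with $k_0$ independent of $u$.

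Let $\theta$ be a polynomial vanishing to order at least $k_0+1$ at each point of $F$. Then $\theta(z)z^{-1}\Phi_u(z)$ is bounded on bounded subsets of $\Omega$. Shrinking a large circle onto $\Gamma$ gives
\begin{equation}\label{eq:jump}
\oint\frac{\theta(z)}z\,\Phi_u(z)\,dz=\int_\Gamma\frac{\theta(z)}z\,\bigl(\Phi_u^-(z)-\Phi_u^+(z)\bigr)\,dz\,,\quad u\in\cP\,.
\end{equation}

\smallskip\noindent\emph{Step 4: the jumps lie on a line.}
After enlarging $F$, on each arc either $\xi^+=\xi^-$ everywhere or $\xi^+\ne\xi^-$ everywhere. Call the arcs of the second kind \emph{active}. Only these contribute to \eqref{eq:jump}. By Lemma \ref{l1}(a),
\begin{equation}\label{eq:res}
z^{-1}L_z^{-1}c=\gamma(a)(z-T)^{-1}\,.
\end{equation}
If no arc were active, then multiplying \eqref{eq:jump} by $\ell_0$ and $c$ would give $\varphi(u\,\theta(T))=0$ for all $u$, that is, $\theta(q(a))=0$. For $\theta\neq0$, this contradicts the injectivity of $r\mapsto r(a)$. So there is an active arc.

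By Lemmas \ref{l5} and \ref{l2}, all active arcs lie on one line through the origin. Multiplying $q$ by a constant of modulus one, and changing $f$ accordingly, merely rotates the parameter $z$. We may thus assume that the active arcs are real intervals, oriented from left to right. In particular, $f$ maps a real interval into $\Sigma$. Take $J(z)$ from Lemma \ref{l2}, and add its exceptional points to $F$. By Lemma \ref{l5}, on an active interval the matrices
\[
N_i(t):=\iota^{-1}J(t)\bigl(\sigma_i^-(t)-\sigma_i^+(t)\bigr),\quad1\le i\le g\,,
\]
are semidefinite with a common sign. They are continuous and not all zero, so the sign is constant on the interval. There are finitely many intervals, and their endpoints lie in $F$. Hence there is a non-zero real polynomial $\theta$, vanishing to order at least $k_0+1$ on $F$, such that
\begin{equation}\label{eq:sign}
t^{-1}\theta(t)N_i(t)\ge0\quad\text{on every active interval, for every }i\,.
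\end{equation}

\smallskip\noindent\emph{Step 5: the metric.}
Write $c^*J(z)\gamma=\sum_jh_jz^j$ with $h_j\in\cP$, and define
\[
s:=\Bigl(\sum_jh_jq^j\Bigr)\theta(q)\,.
\]
The $h_j$ are not all zero, since $c^*J(z)\not\equiv0$ and the entries of $\gamma$ are linearly independent. Their degrees are less than $d$, so the non-zero terms $h_jq^j$ have distinct degrees. Thus $s\ne0$.

Let $u\in\cP$ have degree $n$, and put $v=c\otimes u(a)$ and $\psi(z)=P_nL_z^{-1}v$. By \eqref{eq:res} and Cauchy's formula,
\begin{equation}\label{eq:form}
\varphi(u^*su)=\frac1{2\pi\iota}\oint\frac{\theta(z)}z\,\langle J(z)\psi(z),v\rangle\,dz\,.
\end{equation}
The inner product equals $c^*J(z)\Phi_{uu^*}(z)c$, so \eqref{eq:jump} applies to this integral. Right multiplication by $u(a)$ changes lengths by at most $n$. Hence $\psi(z)$ is a bounded linear function of the components of $L_z^{-1}$ of length at most $2n$, and has boundary values $\psi^\pm$. By \eqref{eq:schur}, $\Lambda_n^\pm\psi^\pm=v$. On an active interval, \eqref{eq:J} and Lemma \ref{l5} give $(J\Lambda_n^+)^*=J\Lambda_n^-$. Therefore,
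\begin{align*}
\langle J\psi^-,v\rangle&=\langle\psi^-,J\Lambda_n^-\psi^-\rangle=\langle J\Lambda_n^+\psi^-,\psi^-\rangle\,,\\
\langle J\psi^+,v\rangle&=\langle\psi^+,J\Lambda_n^-\psi^-\rangle=\langle Jv,\psi^-\rangle=\langle J\Lambda_n^-\psi^-,\psi^-\rangle\,.
\end{align*}
Subtracting, \eqref{eq:form} becomes an integral over the active intervals:
\[
\varphi(u^*su)=\frac1{2\pi}\int\frac{\theta(t)}t\sum_i\bigl\langle(N_i(t)\otimes\Pi_{n,i})\psi^-(t),\psi^-(t)\bigr\rangle\,dt\,.
\]
This is non-negative by \eqref{eq:sign}. As the vectors $u(a)$ are dense in $\cH$, $s(a)\ge0$. Replacing $\theta(z)$ by $z\theta(z)$ shows that $\varphi(u^*squ)$ is always real, so $(sq)(a)$ is self-adjoint. Since $r\mapsto r(a)$ is injective, $s=s^*$ and $sq=q^*s$. Thus $s$ is a metric for $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We start with the converse. A real constant has the metric $1$. For non-constant $p$, apply Theorem \ref{t2} with $\Sigma$ a real interval. Then $f$ is real at infinitely many real points, so its coefficients are real. Hence a metric for $q$ is also one for $p=f(q)$.

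Now let the $\mu_i$ be arbitrary, let $s$ be a metric for $p$, and write $S=s(a)$ and $T=p(a)$. We first show that
\begin{equation}\label{eq:chi}
\chi(p)\in\cP s\quad\text{for some non-zero one-variable polynomial }\chi\,.
\end{equation}
The space $\mathcal N=\{r\in\cP:sr\in\cP s\}$ contains $\cP s$ and all powers of $p$. Suppose that $sr=us$ and $\deg r\ge\deg s$. The homogeneous parts of top degree satisfy $\hat s\hat r=\hat u\hat s$. Collecting the monomials which begin with a fixed monomial of $\hat s$ gives $\hat r=u'\hat s$ for some homogeneous $u'$. So $r-u's\in\mathcal N$ has smaller degree than $r$. Thus $\mathcal N/\cP s$ is finite dimensional, as is known from \cite{cohn}, and \eqref{eq:chi} follows.

Let $z$ be a non-real boundary point of the spectrum of $T$. There are unit vectors $v_n$ with $(T-z)v_n\to0$. As $\langle STv_n,v_n\rangle$ is real, $\langle Sv_n,v_n\rangle\to0$, and so $Sv_n\to0$. By \eqref{eq:chi}, $\chi(z)=0$. An open half plane with finitely many points removed is connected. Hence the spectrum has only finitely many non-real points.

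Suppose that $z$ is one of them. Let $Q_z\neq0$ and $Q_{\bar z}$ be the Riesz idempotents of $T$ at $z$ and $\bar z$. Integrating the resolvents in $ST=T^*S$ gives $SQ_z=Q_{\bar z}^*S$, whence $Q_z^*SQ_z=0$. So $SQ_z=0$ and $\chi(T)Q_z=0$. It follows that $z$ is an eigenvalue of $T$.

On the other hand, for $t\in\bbr^g$, substitute $x_i+t_i$ for $x_i$ in $sp=p^*s$, and compare the homogeneous parts of lowest degree. This shows that $p(t)$ is real. So $p(a')$ is self-adjoint for a commuting tuple $a'$ with distributions $\mu_i$, and $z-p(a')$ is injective. By Fact \ref{f5}(a), $z-T$ is injective, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $S=s(a)$ and $T=p(a)$. By Fact \ref{f5}(b), $S$ and $S(T-t)$ are injective for all $t\in\bbr$. By Fact \ref{f5}(c), the formula $HS^{1/2}=S^{1/2}T$ defines a bounded operator $H$. It is self-adjoint because $ST$ is, and it lies in $\A$ because it commutes with the commutant of $\A$. If $P$ is the spectral projection of $S$ for $(\delta,\infty)$, with $\delta>0$, then $PH^kP$ and $PT^kP$ are similar in $P\A P$. Letting $\delta\downarrow0$ gives $\varphi(H^k)=\varphi(T^k)$.

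Fix $t\in\bbr$. Let $P_-$ and $P_-'$ be the spectral projections for $(-\infty,0)$ of $S(T-t)=S^{1/2}(H-t)S^{1/2}$ and of $H-t$, respectively. Then $P_-'S^{1/2}$ is injective on the range of $P_-$, so $\varphi(P_-)\le\varphi(P_-')$. The same holds for $(0,\infty)$. As $S(T-t)$ is injective, both inequalities are equalities, and $\cL(H)$ has no atom at $t$.

Write $S_N=s(X_N)$ and $T_N=p(X_N)$, and let $n_N(t)$ be the number of negative eigenvalues of the Hermitian matrix $S_N(T_N-t)$. By the above and \eqref{eq:weakfree},
\[
\lim_{N\to\infty}N^{-1}\E[n_N(t)]=\cL(H)\bigl((-\infty,t)\bigr)\,.
\]
The kernel of $S_N$ is invariant under $T_N$, and is killed by every $S_N(T_N-t)$. Pass to the quotient by this kernel, where the form $S_N$ is non-degenerate. There, $n_N$ is locally constant except at the real eigenvalues of $T_N$, near each of which its values differ by at most the multiplicity. So $T_N$ has at least $n_N(t')-n_N(t)$ eigenvalues in $[t,t']$. Consequently,
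\[
\liminf_{N\to\infty}\eesd(T_N)\bigl([t,t']\bigr)\ge\cL(H)\bigl([t,t']\bigr)\,,\quad t<t'\,.
\]
Taking a large interval shows that $\eesd(T_N)(\bbr)\to1$. Taking finite disjoint unions of intervals gives the same lower bound for every open subset of $\bbc$, and weak convergence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The claim is trivial for constant $p$. Otherwise, since $\bbr$ is closed in $\bbc$, Fact \ref{f6} shows that (i) implies (ii). By the same fact, (ii) says that $p(a)$ has real spectrum, and Theorem \ref{t1} gives (iii). Finally, \eqref{eq:weakfree} holds for GUE matrices by \cite{voiculescu}, so (iii) implies (i) by Theorem \ref{t3}.
\end{proof}

\end{document}
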